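# CYCLES AND FINE EVALUATIONS IN CONVEX DERIVATIVE FREE MULTILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function of $n$ variables, with a minimizer in a known ball, is to be minimized to accuracy $\varepsilon$ from exact values. A convex Lipschitz coarse approximation with uniform error $\delta\ge\varepsilon$ may also be evaluated. A method with $k$ visits to the coarse level and $N$ coarse evaluations needs $\Omega(n^2/(k^6\log(nN)\log^2 n))$ fine evaluations in the worst case, provided $k^3\log(nN)\le cn$. For polynomial $N$, a single pass from coarse to fine therefore leaves the count nearly quadratic. We construct a randomized method which alternates between the levels and needs $O(n(\delta/\varepsilon)^2\log^{20}(n\delta/\varepsilon))$ fine evaluations and only polynomially many coarse ones. Its number of fine evaluations is optimal up to logarithmic factors for $20\le\delta/\varepsilon\le\sqrt n$.

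**Keywords:** Derivative-free optimization; multilevel optimization; convex optimization; evaluation complexity; lower bounds.

**AMS Subject Classification:** 90C56, 90C25, 90C60, 65K05, 52A23.

## 1. Introduction

An objective function that comes from a differential equation is usually available on several meshes. Multilevel methods try to move work from the expensive meshes to the cheap ones. The worst-case bounds for recursive trust-region and regularization methods [5, 6] show that coarse steps do not spoil the one-level complexity. They do not say how much a coarse level can save.

Karasözen [8] proposed a derivative-free multilevel method, DFRMTR, and studied its convergence to critical points. Each level hands a minimizer, an interpolation set and a frozen quadratic model to the next, and is not evaluated again. A variant that keeps the coarse function itself in the lower level model showed no advantage in the experiments of [8, Section 3]. This raises two questions. How many fine evaluations can a single pass save, if its models are improved in any way whatever? Does it help to return to the coarse level?

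For convex functions on one level, Protasov [18] reaches relative accuracy $\alpha$ with $O(n^2\log n\log(1/\alpha))$ values. Lee, Sidford and Vempala [11] obtain a nearly quadratic bound on a domain known through a membership oracle. For Lipschitz functions on a Euclidean ball, $O(n/\alpha^2)$ values suffice [20]. Kerger [9] proved a nearly quadratic lower bound for deterministic methods, and Zhang, Zhang, Qi and Lin [21] proved one for randomized methods. These lower bounds allow no coarse function. The Euclidean upper bound does not give a linear count in our setting, since a coarse sublevel set can be an arbitrary convex body.

We answer both questions for convex levels with the same variables. Suppose that the coarse error is twenty times the required accuracy, and that polynomially many coarse evaluations are allowed. A single pass then needs $n^{2-o(1)}$ fine evaluations, and so does any method with $n^{o(1)}$ returns to the coarse level. A randomized method that returns freely needs only $n^{1+o(1)}$, which is optimal. The main difficulty is the coarse budget: the method must use the shape of the coarse function without ever learning it globally. The method serves to determine the complexity, and its constants are not practical.

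Section 2 describes the problem and the method. Section 3 contains the example behind the lower bounds, and Section 4 analyses the method.

## 2. Derivative free optimization on two levels

Let $n\ge2$ and let $B$ be the Euclidean unit ball. We minimize $f$ with the help of a coarse function $f_c$, under the following assumptions.

- **A.1:** The functions $f,f_c:\mathbb R^n\to\mathbb R$ are convex, and $f$ has a minimizer $x^*\in B$.
- **A.2:** $|f-f_c|\le\delta$ on $\mathbb R^n$.
- **A.3:** $f_c$ is $M$-Lipschitz on $B$.

A *method* knows $n$, $M$ and $0<\varepsilon\le\delta$. It evaluates $f$ and $f_c$ exactly at adaptively chosen points and may be randomized. For every pair satisfying A.1–A.3, it must return $\hat x$ with $f(\hat x)\le f(x^*)+\varepsilon$ with probability at least $2/3$. Only evaluations are counted, and all counts are worst-case.

A new *cycle* begins whenever a coarse evaluation follows a fine one. DFRMTR has one cycle, if all its levels except the last are taken equal to $f_c$.

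Below, $c,C$ denote positive absolute constants and $G,G'$ independent standard Gaussian vectors. For a convex body $L$, we write $\|\cdot\|_L$ for its gauge and $h_L$ for its support function. With a large absolute constant $C_0$, put
$$\alpha=\frac{\varepsilon}{300\delta},\quad \ell=\lceil C_0\log(n/\alpha)\rceil,\quad \sigma=\ell^{-3},\quad \eta=\frac\alpha\ell,\quad \lambda_j=2^j\eta\ell^{-11},$$
$$t=\eta^2\ell^{-12},\quad t_0=t\ell^{-4},\quad m_j=2^j\ell^6,\quad J=\lceil\log_2n\rceil,\quad T=\Big\lceil\frac{4n\ell}{\alpha\lambda_0}\Big\rceil .$$
We state the method with exact quantities. Lemma 4.5 shows how to approximate them.

**Step 0: Initialization.** Find $x_c\in B$ with $f_c(x_c)\le\min_Bf_c+\delta$, and let
$$K=\{x\in B:f_c(x)\le f_c(x_c)+2\delta\}.$$
Change coordinates affinely so that $B\subset K\subset RB$ with $R=2n^2$, and divide $f$ by $5\delta$. With $U$ uniform on $(1-\alpha)K$, define $\Lambda(\theta)=\log\mathbb E e^{\langle\theta,U\rangle}$. Set $\theta=0$.

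**Step 1: Lower level model.** Let $A$ attain the minimum in
$$\Psi(\theta)=\min_{A\succ0}\big\{\mathbb E\Lambda(\theta+AG)-\sigma^2\log\det A\big\}.\tag{1}$$
Put $\bar x=\mathbb E\nabla\Lambda(\theta+AG)$ and $L=A(K-\bar x)$, and define
$$\phi(v)=\Lambda(\theta+Av)+\Lambda(\theta-Av)+\tfrac12|v|^2,$$
$$\phi_s(v)=\mathbb E\phi(v+\sqrt{1-s}\,G),\qquad E(v)=\phi_0(v)-\phi_0(0).$$

**Step 2: Choice of point and depth.** Draw $x$ uniformly from $\bar x+(\alpha^2/8)B$. The vector to be estimated is $g=A^{-1}\nabla f(x)$. Set $g_0=0$. Choose $j_*=j\in\{1,\dots,J\}$ with probability $2^{-j}$. With the remaining probability skip Steps 3 and 4.

**Step 3: Refinement.** For $0\le j<\min\{j_*,J-1\}$ do the following.

On the fine level, draw standard Gaussian vectors $u_1,\dots,u_{m_j}$ and measure $b_i=\langle g-g_j,u_i\rangle$ by one difference quotient each. With a fresh standard Gaussian vector $G''$, put
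$$z=\frac{36\lambda_j}{m_j}\sum_ib_iu_i+\sqrt{t_0-t_1}\,G'',\qquad t_1=\Big(\frac{36\lambda_j|b|}{m_j}\Big)^2 .$$
On the coarse level, let
$$\mathcal F=\Big\{v:\ E(v/50)\le\eta\lambda_j,\ \ h_L\Big(g_j+\frac v{40\lambda_j}\Big)\le3\Big\},$$
$$V(y)=\arg\min_{v\in\mathcal F}\phi_t(y-v),\qquad \hat V(z)=\mathbb E V(z+\sqrt{t-t_0}\,G),$$
and set $g_{j+1}=g_j+\hat V(z)/(40\lambda_j)$.

If $j_*=J$, finish by measuring $g_J=g$ with $n$ difference quotients.

**Step 4: Update.** Replace $\theta$ by $\theta-\frac14\lambda_{j_*}A(g_{j_*}-g_{j_*-1})$.

**Step 5: Termination.** Perform Steps 1–4 a total of $T$ times and return the average of the points $x$. Stop earlier, with arbitrary output, if an instruction is undefined or a budget of Theorem 4.1 is exhausted.

The function $\Lambda$ is conjugate to the entropic barrier [4]. Gaussian smoothing of potentials is used in [1], the random depth is the debiasing device of [19], and linear estimation followed by projection appears in [17]. The purpose of (1) is to let the measurement noise in $z$ serve as part of the smoothing. The harm done by an estimation error can then be reduced by a convex program, which needs only polynomially many coarse values.

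## 3. A worst-case example

The first lemma adapts the posterior mean argument of [21]. We prove it because we need it at every query and for a random number of queries.

**Lemma 3.1.** *Let $v_1,\dots,v_q$ be independent standard Gaussian vectors, $\mu(x)=\max_j\langle v_j,x\rangle$ and $\beta>0$. A procedure evaluates $\mu$ adaptively, stops after $\nu\le m$ points, and names one more point. The probability that one of these $\nu+1$ points has $|x|\le4$ and $\mu(x)<-\beta$ is at most*
$$\frac{C\log^2(2q)\,\mathbb E\nu}{\beta^2q^2}+(m+1)e^{-\beta^2q/128}.$$

*Proof.* With each value reveal the least maximizing index. By induction the $v_j$ are independent given the answers, and each has the standard Gaussian density restricted to a convex subset of an affine subspace. Such laws are log-concave, and their centered linear functionals of norm one are 1-subgaussian [10]. Let $S=\sum_jv_j$, and let $S_i$ be its conditional mean after $i$ answers. We claim that, given these answers,
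$$\mathbb E|S_{i+1}-S_i|^2\le C\log^2(2q).\tag{2}$$
Let $x$ be the next point. Put $\xi_j=\langle v_j,x\rangle$, $Y=\max_j\xi_j$ and $\bar v_j=v_j-\mathbb Ev_j$.

The mean of the maximizing vector moves by at most $\max_j|w_j|$, where $w_j=\mathbb E[\bar v_j\mid\xi_j]$. If $\xi_j$ is constant, then $w_j=0$. Otherwise let $\xi$ be its standardization, with density $\rho$. For a unit vector $u$, write $\langle u,\bar v_j\rangle=a_1\xi+a_2\zeta$, where $|a_1|,|a_2|\le1$ and either $a_2=0$ or $(\xi,\zeta)$ is isotropic and log-concave. Isotropic log-concave densities in dimensions one and two are at most $Ce^{-c|y|}$. After decreasing $c$, this gives
$$\rho(s)\,\mathbb E\big[e^{c|\langle u,\bar v_j\rangle|}\mid\xi=s\big]\le Ce^{-c|s|}.$$
Apply Jensen's inequality, take the supremum over $u$ and integrate in $s$. We get $\mathbb Ee^{c|w_j|}\le C$, so $\mathbb E\max_j|w_j|^2\le C\log^2(2q)$.

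When $Y=y$, every other vector is conditioned on $\{\xi_j\le y\}$. Write $e^{-s_j}$ for the probability of this event. Any event $D$ of probability $p$ satisfies $|\mathbb E\bar v_j1_D|\le Cp\log(e/p)$. Apply this to the event if $s_j\ge\log2$, and to its complement otherwise. In both cases the mean moves by at most $C(s_j\log(2q)+1/q)$.

Finally $\sum_js_j=-\log F(Y)$, where $F$ is the distribution function of $Y$. Since $F(Y)$ stochastically dominates a uniform variable, $\mathbb E(\sum_js_j)^2\le2$. This proves (2).

If the point chosen after $i$ answers has $|x|\le4$ and $\mu(x)<-\beta$, then $\langle S,x\rangle<-\beta q$. Hence $|S_i|>\beta q/8$ or $\langle S-S_i,x\rangle<-\beta q/2$. Doob's inequality for the stopped martingale, together with (2), gives the first term of the bound. The subgaussian estimate and a union bound give the second. □

We now arrange $k$ copies of $\mu$ with decreasing offsets, as in Nemirovski's lower bound for parallel optimization [14]. The coarse function is flattened, so that a copy becomes visible on the coarse level only after it has been seen on the fine level.

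**Theorem 3.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $0<\varepsilon\le\delta$ and $M\ge\sqrt n\,\delta$. Consider a method for A.1–A.3 with at most $m$ fine evaluations.*

*(a) If it has at most $k$ cycles and $N\ge1$ coarse evaluations, and $k^3\log(nN)\le cn$, then*
$$m\ge\frac{c\,n^2}{k^6\log(nN)\log^2n}.$$

*(b) If $\delta\ge20\varepsilon$, then $m\ge cn\min\{n,(\delta/\varepsilon)^2\}/\log^2n$, whatever the numbers of cycles and coarse evaluations.*

*Proof.* We may assume $m\le n^2$. For $kq\le n/100$, let $\mu_1,\dots,\mu_k$ be independent copies of the function in Lemma 3.1, and put
$$a=0.8\sqrt{n/(kq)},\qquad\psi(x)=\max\{-a,\ 4\sqrt n(|x|-2)\}.$$
Let $\Omega$ be the event that the matrix formed by the $kq$ Gaussian vectors has all its singular values in $(0.8\sqrt n,1.2\sqrt n)$. It has probability at least $1-2e^{-n/200}$. On $\Omega$ there is $x_0$ with $|x_0|<1$ and $\mu_s(x_0)=-a$ for all $s$. Also, every $\mu_s$ is $2\sqrt n$-Lipschitz, so $\mu_s\le\psi$ outside $4B$.

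(a) Take $b^2=128\log(nN)$ and $q=\lfloor n/(100k^3b^2)\rfloor$. For small $c$ we have $q\ge4$, and $a\ge8kb$. Define $F_0=\psi$ and
$$F_s=\max\Big\{\psi,\ \max_{i\le s}\big(\mu_i-2(i-1)b\big)\Big\},$$
$$f=F_k,\qquad f_c=\max\{f,b\}-\frac{a+b}2 .$$
On $\Omega$, the point $x_0$ minimizes $f$ with value $-a$, and $|f-f_c|\le(a+b)/2\le9a/16$. After multiplication by $8\delta/(5a)$, the pair has uniform error at most $0.9\delta$ and Lipschitz constant $8\sqrt{kq}\,\delta\le0.8M$. It thus satisfies A.1–A.3. We suppress this factor below.

Simulate the method as follows. In cycle $s$, answer coarse queries with $F_{s-1}$ in place of $f$, and answer fine queries with $F_s$. Treat the output as a further fine query of the last cycle. Call the run *regular* if every query $x\in4B$ of every cycle $s$ satisfies these conditions:

1. $\mu_i(x)\le b$ for all $i>s$, and also for $i=s$ if the query is coarse;
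2. $\mu_s(x)\ge-b$ if the query is fine.

In condition 1 the point is independent of $\mu_i$. This condition therefore fails with probability at most $(N+m+1)kq\,e^{-b^2/32}\le1/n$.

For condition 2, fix the random choices of the method and the copies other than $\mu_s$, and apply Lemma 3.1. The numbers of fine evaluations in the cycles sum to at most $m$. Hence condition 2 fails with probability at most
$$\frac{Cm\log^2n}{b^2q^2}+k(m+1)(nN)^{-q}.$$
If $m\le cb^2q^2/\log^2n$, then with probability at least $1/2$ the run is regular and $\Omega$ holds.

In that case all simulated answers are true. This is clear outside $4B$. At a coarse query in $4B$, the omitted terms are at most $b$. At a fine query in $4B$ they are at most $b-2sb\le\mu_s(x)-2(s-1)b$.

Moreover $f(\hat x)\ge-(2k-1)b>-a/4$. The error exceeds $3a/4$, which is $1.2\delta$ after scaling. Some admissible pair thus has failure probability above $1/3$, a contradiction. Since $b^2q^2\ge cn^2/(k^6\log(nN))$, part (a) follows.

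(b) This part is essentially the bound of [21]. Take
$$k=1,\qquad q=\lfloor\min\{n/100,(\delta/\varepsilon)^2/400\}\rfloor,$$
and put $f=\max\{\psi,\mu_1\}$ and $f_c=\max\{\psi,0\}$. The coarse function carries no information about $\mu_1$. On $\Omega$ we have $|f-f_c|\le8\sqrt n$, and we scale by $\delta/(8\sqrt n)$. An error of $3a/4$ then becomes at least $1.5\varepsilon$. Success therefore requires $|\hat x|\le4$ and $\mu_1(\hat x)<-a/4$. Lemma 3.1 with $\beta=a/4$ gives $m\ge cnq/\log^2n$. □

**Remark 3.1.** For a deterministic method such as DFRMTR, the pair in (a) can be taken infinitely differentiable with bounded Hessians, so that it meets the smoothness assumption of [8].

To see this, add $\tau\sqrt{1+|x|^2}$ to both functions in the proof, with small $\tau>0$. This yields a strictly convex pair on which the method fails. For either function $F$, take the maximum of $F-\tau'$ and of supporting affine functions at its finitely many query points. The result is affine near each query point. Convolution with a narrow even kernel preserves the answers and gives a bounded Hessian. For small $\tau'>0$, the margins in the proof preserve A.1–A.3 and the failure. The Hessian bound depends on the method.

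## 4. Convergence of the alternating method

We write $\Pi$ for any bound $(\ell n/\alpha)^C$ with $C$ independent of $C_0$. A quantity is *negligible* if it is at most $\Pi e^{-\ell/2}$. For large $C_0$, negligible quantities are smaller than each bound $1/\Pi$ used below, and $\ell$ exceeds any given constant. On the other hand, $e^\ell$ is polynomial in $n/\alpha$. Matrix norms are operator norms unless marked otherwise.

We use the following results.

- **F.1** [15]. If $F$ is a Lipschitz map and $\Phi$ is convex, then $\mathbb E\Phi(F(G)-\mathbb EF(G))\le\mathbb E\Phi(\frac\pi2DF(G)G')$.
- **F.2** (K-convexity [16, Chapter 2]). For any norm on $\mathbb R^n$ and bounded $F:\mathbb R^n\to\mathbb R^n$, the matrix $Q=\mathbb E[F(G)G^T]$ satisfies $\mathbb E\|QG'\|\le C\log n\,\sup\|F\|$.
- **F.3** [3, Theorem 1.5 and (10), (32), (33)]. Let $X$ be centered and log-concave in $\mathbb R^n$, with covariance $S\succ0$. For any gauge and any unit vector $e$,
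$$\mathbb E\|S^{1/2}G\|_L\le C\log n\,\mathbb E\|X\|_L,\qquad\|\mathbb E\langle X,e\rangle XX^T\|_{HS}^2\le C\log n\,\|S\|^3 .$$
- **F.4** [13]. If $X$ is isotropic and log-concave in $\mathbb R^r$, the norm $y\mapsto(\mathbb E|\langle y,X\rangle|^r)^{1/r}$ has standard Gaussian mean at most $Cr\log^2(1+r)$.
- **F.5** (Maurey, see [3, Proposition 3.1]). If a continuous martingale has $Z_0=0$ and quadratic variation $[Z]_t\preceq a^2I$, then $\mathbb E\Phi(Z_t)\le\mathbb E\Phi(aG)$ for convex $\Phi$.

We also use Gaussian concentration and Borell's inequality $\|Y\|_{p'}\le C(p'/p)\|Y\|_p$, valid for log-concave $Y$ and $p'\ge p\ge1$. Recall that the mean of a convex function of a centered Gaussian vector increases with its covariance.

In Lemmas 4.1–4.4 we fix $\theta$ with $|\theta|\le\Pi$. The matrix
$$S(v)=A\nabla^2\Lambda(\theta+Av)A$$
is the covariance of a log-concave vector, namely $AU$ under the exponential tilt $\theta+Av$. Its derivative is the tensor of third central moments.

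**Lemma 4.1.** *The minimizer in (1) is unique, $\Pi^{-1}I\preceq A\preceq\Pi I$, and*
$$\mathbb E\|S(G)-\sigma^2I\|\le\sigma^2/8,\qquad\mathbb P(\|S(G)\|>9\sigma^2)\le e^{-\ell}.$$

*Proof.* Replace $\sigma$ by a parameter $s\in(0,\sigma]$. Since $(1-\alpha)K\supset B/2$, we have
$$|v|/4-n\log(4R)\le\Lambda(v)\le R|v|.$$
The objective in (1) is therefore coercive. It is strictly convex, so it has a unique minimizer $A_s$.

Put $H=\mathbb E\nabla^2\Lambda(\theta+A_sG)$. Gaussian integration by parts turns stationarity into $HA_s+A_sH=2s^2A_s^{-1}$. The only solution is $H=s^2A_s^{-2}$, that is, $\mathbb ES(G)=s^2I$. As $H\preceq R^2I$, we get $A_s\succeq(s/R)I$. Convexity gives
$$\mathbb E\Lambda(\theta+A_sG)-\Lambda(\theta)\le\mathbb E\langle\nabla\Lambda(\theta+A_sG),A_sG\rangle=s^2n .$$
Thus $\|A_s\|\le\Pi$ and $\|S\|\le\Pi$, uniformly in $s$. By strict convexity of $\Lambda$, the same inequality shows that $A_s\to0$ as $s\to0$.

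Uniqueness makes $A_s$ continuous in $s$. So
$$e(s)=\mathbb E\|s^{-2}S(G)-I\|=\mathbb E\|H^{-1/2}\nabla^2\Lambda(\theta+A_sG)H^{-1/2}-I\|$$
is continuous and tends to zero with $s$.

Suppose that $e(s)\le1/4$. By Borell's inequality, $\|DS(v)y\|\le C\|S(v)\|^{3/2}|y|$. Hence
$$v\mapsto\|S(v)\|^{-1/2}\quad\text{is $C$-Lipschitz.}\tag{3}$$
The Gaussian median of this function is at least $1/(\sqrt2s)$, by Markov's inequality. Concentration gives $\mathbb P(\|S(G)\|>9s^2)\le e^{-c/s^2}$, and therefore
$$\mathbb E\|S(G)\|^{3/2}\le27s^3+\Pi e^{-c/s^2}\le28s^3.$$
By F.3, $\|\sum_i(\partial_iS)^2\|\le C\log n\,\|S\|^3$. Now F.1 and the matrix Khintchine inequality yield
$$s^2e(s)\le C\log n\;\mathbb E\|S(G)\|^{3/2}\le C\ell s^3,$$
so $e(s)\le1/8$. By continuity, $e(s)\le1/8$ throughout $(0,\sigma]$, and both claims follow. □

The function $E$ is even and convex, with $E(0)=0$ and $E(v)\ge|v|^2/2$.

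**Lemma 4.2.** *(i) $\omega:=\mathbb E\|G\|_L\le\ell^5$.*

*(ii) $E(v)\le|v|^2$ for $|v|\le1$.*

*(iii) Let $P$ be a random orthogonal projection, which may depend on $G$. Let $G'$ be independent of $(G,P)$, and let $0\le\beta\le2$. Then, for a negligible $\zeta$,*
$$\mathbb E\phi(G+\beta PG')-\mathbb E\phi(G)\le6\,\mathbb E\operatorname{rank}P+\zeta .$$

*Proof.* (i) Given $G$, let $X$ have the law of $A(U-\bar x)$ under the tilt $\theta+AG$. Then $X\in L$. Its conditional mean $y(G)$ has expectation zero and Jacobian $S(G)$. By F.1 and Lemma 4.1,
$$\mathbb E\|X-y(G)\|_L\le1+\mathbb E\|-y(G)\|_L\le1+2\sigma^2\omega .$$
With probability at least $1/2$ we have $S(G)\succeq\frac34\sigma^2I$. So F.3 bounds the left side from below by $c\sigma\omega/\ell$. Thus $\omega\le C\ell/\sigma\le\ell^5$.

(ii) By Lemma 4.1 and (3), for $|v|\le1$ we have $\|S(\pm(G+v))\|\le16\sigma^2$ except with probability $2e^{-\ell}$. Hence $\nabla^2E(v)\preceq2I$.

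(iii) Fix $P$ of rank $r\ge1$ and $v$ with $\|S(v)\|\le9\sigma^2$. Let $X$ be the centered tilted vector with covariance $S(v)$, so that $|X|\le\Pi$. Then
$$\mathbb E\Lambda(\theta+Av+\beta APG')-\Lambda(\theta+Av)=\mathbb E_{G'}\log\mathbb E_Xe^{Y},\qquad Y=\beta\langle PG',X\rangle .$$
Take moments of $Y$ with respect to $X$. Then $\|Y\|_r$ is a $C\sigma r$-Lipschitz function of $G'$, and by F.4 its mean is at most $C\sigma r\ell^2=Cr/\ell$. For a small absolute constant $c$, we thus have $\|Y\|_r\le cr$ except with probability $e^{-\ell}$.

On that event, Borell's inequality gives $\|Y\|_i\le Cci$ for $i>r$. Summing the exponential series gives $\mathbb E_Xe^Y\le e^{cr}+1\le e^r$. Otherwise $\log\mathbb E_Xe^Y\le\Pi|G'|$. The increment above is therefore at most $2r$.

The other two terms of $\phi$ contribute at most $2r$ each, provided $\|S(-v)\|\le9\sigma^2$. The exceptional values of $G$ contribute a negligible amount, since $\|\nabla^2\phi\|\le\Pi$. □

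The next lemma is the main step. The Hessian of $\phi$ can be large at shifted points, and we have no uniform control of the sample objective defining $V$. We control the mean of its minimizer instead. To do so, we compare it with a process whose noise is resampled in the directions of large curvature.

**Lemma 4.3.** *Let $\mathcal F$ be any compact convex set, $v^*\in\mathcal F$, and $V(y)=\arg\min_{v\in\mathcal F}\phi_t(y-v)$. Then $\bar u=v^*-\mathbb EV(v^*+\sqrt t\,G)$ satisfies*
$$E(\bar u/2)\le24\sqrt t\;\mathbb Eh_{\mathcal F}(G)+\zeta .$$

*Proof.* Put $u_0=\bar u/2$ and $Q=\langle\nabla E(u_0),u_0\rangle\ge0$. Let $W,W'$ be independent Brownian motions, and define
$$y_s=\nabla\phi_s(u_0+W_s),\qquad H_s=\nabla^2\phi_s(u_0+W_s).$$
Then $y_0=\nabla E(u_0)$ and $dy_s=H_s\,dW_s$. Let $P_s$ project onto the eigenspaces of $H_s$ with eigenvalues above $24$, and put $\gamma_s=\mathbb E\operatorname{tr}(H_sP_s)$.

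We first bound $\gamma_s$ for $s\le t\le1/4$. With $D=P_s(W_1-W_s)$, convexity gives
$$\phi(W_1+D)\ge\phi(u_0+W_1)+\langle y_1,D-u_0\rangle .$$
The right side has mean at least $\mathbb E\phi(W_1)+(1-s)\gamma_s-Q$. The vector $W_1+D$ has the same law as $W_1+\sqrt{3(1-s)}\,P_sG'$. Lemma 4.2(iii) therefore gives
$$(1-s)\gamma_s\le Q+6\,\mathbb E\operatorname{rank}P_s+\zeta\le Q+\gamma_s/4+\zeta ,$$
that is,
$$\gamma_s\le2(Q+\zeta).\tag{4}$$

Next define $\widetilde W_0=0$ and $d\widetilde W_s=(I-P_s)\,dW_s+P_s\,dW'_s$. By Lévy's characterization this is a Brownian motion. Hence $u=v^*-V(v^*+\widetilde W_t)$ has mean $\bar u$. Since $v^*$ is feasible and $\phi_t$ is convex,
$$\phi_t(\widetilde W_t)\ge\phi_t(\widetilde W_t+u)\ge\phi_t(u_0+W_t)+\langle y_t,\widetilde W_t-W_t\rangle+\langle y_t,u-u_0\rangle .\tag{5}$$
By the Itô isometry, $\mathbb E\langle y_t,\widetilde W_t-W_t\rangle=-\int_0^t\gamma_s\,ds$.

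For the last term write $y_t=y_0+Z+Z'$, where
$$Z=\int_0^tH_s(I-P_s)\,dW_s,\qquad Z'=\int_0^tH_sP_s\,dW_s .$$
The vector $u-\bar u$ is a stochastic integral with respect to $\widetilde W$. Since $P_s(I-P_s)=0$, it follows that $\mathbb E\langle Z',u\rangle=0$. The quadratic variation of $Z$ is at most $24^2tI$. By F.5,
$$\mathbb E\langle Z,u\rangle\ge-\mathbb Eh_{\mathcal F}(Z)\ge-24\sqrt t\;\mathbb Eh_{\mathcal F}(G).$$
Finally, $\langle y_0,\bar u-u_0\rangle=Q$. Taking means in (5) and using (4), we obtain
$$0\ge E(u_0)+Q-24\sqrt t\;\mathbb Eh_{\mathcal F}(G)-2t(Q+\zeta),$$
which proves the lemma. □

Step 3 is designed to maintain
$$E\big(\lambda_j(g-g_j)\big)\le\eta\lambda_j,\qquad h_L(g_j)\le4 .\tag{6}$$

**Lemma 4.4.** *Let $h_L(g)\le2$. Then (6) holds for $j=0$. If it holds for $j$, it holds for $j+1$ except with negligible probability. This remains true if the $b_i$ and $g_{j+1}$ are computed with negligible errors.*

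*Proof.* We have $\langle g,G\rangle_+\le2\|G\|_L$, so $|g|\le6\omega$. By Lemma 4.2, $E(\lambda_0g)\le36\lambda_0^2\ell^{10}\le\eta\lambda_0$.

For the induction step put $\lambda=\lambda_j$, $p=\eta\lambda$ and $r=g-g_j$. Let $\|\cdot\|_*$ be the norm with unit ball $\{E\le p\}$. Then $\|\lambda r\|_*\le1$ and $\lambda^2|r|^2\le2p$.

*The law of $z$.* Suppose $r\ne0$, and put $\xi=0.9|b|^2/(m_j|r|^2)$. Outside an event of negligible probability,
$$0.8\le\xi\le1,\qquad t_1\le3000\,p/m_j=3000\,t_0/\ell\le t_0/4 .$$
Condition on such a vector $b$. Splitting each $u_i$ along $r$ and $r^\perp$ shows that $z$ is Gaussian, with mean $v^*=40\lambda\xi r$ and covariance $t_0I-t_1rr^T/|r|^2$. Its density is at most $\sqrt2$ times that of $v^*+\sqrt{t_0}\,G$, so it suffices to treat the latter vector. If $r=0$, this holds with $\xi=1$.

The point $v^*$ belongs to $\mathcal F$, because
$$E(v^*/50)\le0.8p,\qquad h_L\big((1-\xi)g_j+\xi g\big)\le2.8 .\tag{7}$$

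*The mean of $\hat V(z)$.* It equals $v^*-\bar u$, in the notation of Lemma 4.3. A translate of $\mathcal F$ lies in $\{h_L\le120\lambda\}$, so $\mathbb Eh_{\mathcal F}(G)\le120\lambda\omega$. Therefore
$$E(\bar u/2)\le2880\,\eta\lambda/\ell+\zeta\le p,$$
that is, $\|\bar u\|_*\le2$.

*The fluctuation.* We have $\|V\|_*\le50$. The Jacobian of $G\mapsto\hat V(v^*+\sqrt{t_0}\,G)$ is
$$\sqrt{\frac{t_0}{t-t_0}}\;\mathbb E_{G'}\big[V(z+\sqrt{t-t_0}\,G')\,G'^T\big].$$
Thus this map is $C\ell^{-2}$-Lipschitz from the Euclidean norm to $\|\cdot\|_*$. By F.1 and F.2, $\mathbb E\|\hat V-\mathbb E\hat V\|_*\le C/\ell$. Concentration gives $\|\hat V-\mathbb E\hat V\|_*\le1$ except with probability $e^{-\ell}$.

Together these bounds give
$$\|\lambda(g-g_{j+1})\|_*\le(1-\xi)+\tfrac1{40}\|v^*-\hat V(z)\|_*\le0.3 .$$
By convexity of $\mathcal F$, we also have $h_L(g_{j+1})\le3$. The bounds $1/2$ and $4$ would suffice for (6), so there is room for a negligible error in $g_{j+1}$.

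Finally, given the $u_i$ and the measurements, $z$ is Gaussian with scalar variance at least $t_0/2$. Except with negligible probability, all $|u_i|\le\Pi$. Negligible errors in the $b_i$ then change this law by a negligible amount in total variation. □

**Lemma 4.5.** *(i) Step 0 takes a number of coarse evaluations polynomial in $n$ and $\log(2+M/\delta)$. Afterwards $x^*\in K$ and $\max_Kf-f(x^*)\le1$.*

*Now let $|\theta|\le\Pi$. Except with negligible probability, the following hold.*

*(ii) $A$ and $\bar x$ can be computed with negligible error from polynomially many coarse values in $n/\alpha$. The same is true of $g_{j+1}$, if (6) holds for $j$.*

*(iii) We have $|\nabla f(x)|\le2/\alpha$ and $h_L(g)\le2$. Difference quotients of step length $h=e^{-2\ell}$ give the measurements of Step 3 with negligible error.*

*Proof.* (i) We work in the original coordinates and scale. The point $x_c$ is found by [18]. By A.2,
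$$f_c(x^*)\le f(x_c)+\delta\le f_c(x_c)+2\delta,$$
so $x^*\in K$. On $K$ we have $f\le f_c(x_c)+3\delta\le f(x^*)+5\delta$.

By A.3, $K$ contains the ball $(1-s)x_c+sB$ with $s=\min\{1,\delta/M\}$. One coarse value decides membership in $K$. The required rounding is then provided by [7, Theorems 4.3.2 and 4.6.1].

(ii) Log-concave integration [12] estimates $\Lambda$, at polynomially bounded arguments, with polynomially many membership tests. The error and failure probability can be any prescribed inverse polynomial. The same holds for the Gaussian means of $\Lambda$, by sampling, and for $h_K$, by [7]. Since $\|\nabla^2\Lambda\|\le R^2$, difference quotients give $\bar x$. A Lipschitz convex function with polynomially bounded data can be minimized to inverse polynomial accuracy from polynomially many such estimates [2].

This applies to (1) on the set $\Pi^{-1}I\preceq A\preceq\Pi I$, where its objective is $\Pi^{-1}$-strongly convex. It also applies to $V(y)$ for $|y|\le\Pi$. That objective is 1-strongly convex. By (7) with $\xi=0.9$, its constraints have a Slater point with margin $1/\Pi$, so they can be replaced by an exact penalty of weight $\Pi$. In both cases strong convexity converts accuracy in value into accuracy of the minimizer. Finally, $\hat V$ is the mean of a function bounded by $\Pi$, and is found by sampling.

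(iii) We have $\bar x+\alpha B\subset K$. Allowing for the error in $\bar x$, we also have $|x-\bar x|\le\alpha^2/4$. On $\bar x+(\alpha/2)B$ the subgradients of $f$ have norm at most $2/\alpha$, and $f$ is almost surely differentiable at $x$. Hence
$$h_L(g)=\max_{y\in K}\langle\nabla f(x),y-\bar x\rangle\le1+\alpha/2.$$
For a unit vector $e$ independent of $x$, convexity gives
$$0\le\frac{f(x+he)-f(x)}h-\langle\nabla f(x),e\rangle\le\langle\nabla f(x+he)-\nabla f(x),e\rangle .$$
The laws of $x$ and $x+he$ differ by at most $8nh/\alpha^2$ in total variation, so the right side has mean at most $\Pi h$. The directions $A^{-1}u_i$, and their computed approximations, are independent of $x$. So are the directions used for $g_J$. Markov's inequality and a union bound finish the proof. □

**Theorem 4.1.** *Assume A.1–A.3, $n\ge2$ and $0<\varepsilon\le\delta$. With probability at least $2/3$, the method of Section 2 returns $\hat x$ with $f(\hat x)\le f(x^*)+\varepsilon$. It uses at most*
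$$Cn(\delta/\varepsilon)^2\log^{20}(n\delta/\varepsilon)$$
*fine evaluations and at most $C(n\delta/\varepsilon)^C\log^C(2+M/\delta)$ coarse evaluations.*

*Proof.* For the analysis, let every iteration generate all of $g_1,\dots,g_J$ before $j_*$ is drawn. Whenever a computed quantity misses its tolerance, replace it by its exact value. Whenever some $g_j$ violates (6), replace it by $g$.

In this modified process (6) always holds. Since $\bar x+\alpha B\subset K$, it gives $|Ag_j|\le4/\alpha$. Thus $|\theta|\le CT\lambda_J/\alpha\le\Pi$ throughout, and all the lemmas apply. By Lemmas 4.4 and 4.5 and a union bound, the modified and actual processes agree except with negligible probability.

Consider one iteration, with exact update $d$. Keeping $A$ fixed in (1) gives
$$\Psi(\theta+d)\le\Psi(\theta)+\langle\bar x,d\rangle+E(A^{-1}d).\tag{8}$$
Indeed, $E(A^{-1}d)$ is a nonnegative quadratic term plus the first-order remainders of the convex function $\mathbb E\Lambda(\theta+\cdot+AG)$ at $d$ and at $-d$.

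If $j_*=j$, then convexity, evenness and (6) give
$$E(A^{-1}d)\le\tfrac14E\big(\lambda_j(g-g_j)\big)+\tfrac12E\big(\lambda_{j-1}(g-g_{j-1})\big)\le\tfrac12\eta\lambda_j .$$
Averaging over $j_*$, we find
$$\mathbb E_{j_*}d=-\tfrac14\lambda_0Ag_J,\qquad\mathbb E_{j_*}E(A^{-1}d)\le\tfrac12J\eta\lambda_0\le\tfrac12\alpha\lambda_0 .\tag{9}$$
Errors in computing $d$ have a negligible effect, because $\Psi$ is $R$-Lipschitz.

Let $x^\circ$ be the barycenter of $(1-\alpha)\big((1-\alpha)x^*+\alpha K\big)$. Then $f(x^\circ)\le f(x^*)+2\alpha$. This set occupies a fraction $\alpha^n$ of $(1-\alpha)K$. Jensen's inequality and Lemma 4.1 therefore give
$$\Psi(\theta)\ge\Lambda(\theta)-n\ge\langle\theta,x^\circ\rangle-n\log(1/\alpha)-n .$$
The choice $A=I/(R\sqrt n)$ shows that $\Psi(0)\le1+n$.

Sum (8) over the $T$ iterations and use (9). We obtain
$$\frac{\lambda_0}4\,\mathbb E\sum\langle Ag_J,\bar x-x^\circ\rangle\le n\ell+\frac{T\alpha\lambda_0}2\le\frac{3T\alpha\lambda_0}4 .$$
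In each iteration, Lemma 4.5(iii) and $|x-\bar x|\le\alpha^2/4$ give
$$f(x)-f(x^\circ)\le\langle\nabla f(x),x-x^\circ\rangle\le\langle Ag_J,\bar x-x^\circ\rangle+\alpha .$$
Hence $\mathbb Ef(\hat x)-f(x^*)\le6\alpha$. With probability at least $0.9$ the error is at most $60\alpha$, which is $\varepsilon$ in the original scale.

An iteration of depth $j$ uses at most $2^j\ell^6+1$ fine values. The expected total is at most $2T\ell^7\le10n\ell^{20}/\alpha^2$. Taking ten times this number as the budget loses at most $0.1$ in probability. Lemma 4.5 gives the coarse budget. □

**Corollary 4.1.** *Assume A.1–A.3 with $\delta=20\varepsilon$ and $M=\sqrt n\,\delta$. Let a coarse evaluation cost $1$ and a fine evaluation cost $n^\gamma$, where $\gamma$ is fixed and exceeds an absolute constant. As $n\to\infty$, the least worst-case cost is $n^{\gamma+1+o(1)}$. Among methods with $n^{o(1)}$ cycles it is $n^{\gamma+2+o(1)}$. A method with cost $n^{\gamma+1+o(1)}$ needs at least $n^{1/6-o(1)}$ cycles.*

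*Proof.* Theorems 4.1 and 3.1(b) give the first claim. A method of polynomial cost makes polynomially many coarse evaluations. So Theorem 3.1(a) gives the lower bound in the second claim, and [18] attains it on the fine level alone. For the last claim, either Theorem 3.1(a) applies, or its hypothesis fails and $k\ge n^{1/3-o(1)}$. □

Our method uses at most $n^{1+o(1)}$ cycles in this setting. We have not determined the least number of cycles that permits a nearly linear number of fine evaluations.

## References

[1] Abernethy, J., Lee, C., Sinha, A. and Tewari, A., (2014), Online linear optimization via smoothing, Proceedings of COLT.

[2] Belloni, A., Liang, T., Narayanan, H. and Rakhlin, A., (2015), Escaping the local minima via simulated annealing: optimization of approximately convex functions, Proceedings of COLT.

[3] Bizeul, P. and Klartag, B., (2025), Distances between non-symmetric convex bodies: optimal bounds up to polylog, arXiv:2510.20511.

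[4] Bubeck, S. and Eldan, R., (2015), The entropic barrier: a simple and optimal universal self-concordant barrier, Proceedings of COLT.

[5] Calandra, H., Gratton, S., Riccietti, E. and Vasseur, X., (2019), On high-order multilevel optimization strategies, arXiv:1904.04692.

[6] Gratton, S., Sartenaer, A. and Toint, Ph. L., (2008), Recursive trust-region methods for multiscale nonlinear optimization, SIAM Journal on Optimization, 19, pp. 414-444.

[7] Grötschel, M., Lovász, L. and Schrijver, A., (1988), Geometric Algorithms and Combinatorial Optimization, Springer.

[8] Karasözen, B., (2015), Derivative free multilevel optimization, TWMS J. App. Eng. Math., 5, pp. 46-60.

[9] Kerger, P., (2026), Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values, arXiv:2607.13335.

[10] Ledoux, M., (2001), The Concentration of Measure Phenomenon, American Mathematical Society.

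[11] Lee, Y.T., Sidford, A. and Vempala, S., (2018), Efficient convex optimization with membership oracles, Proceedings of COLT.

[12] Lovász, L. and Vempala, S., (2006), Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, Proceedings of FOCS.

[13] Milman, E., (2015), On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies, International Mathematics Research Notices; arXiv:1402.0209.

[14] Nemirovski, A., (1994), On parallel complexity of nonsmooth convex optimization, Journal of Complexity, 10, pp. 451-463.

[15] Pisier, G., (1986), Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Mathematics, 1206, Springer, pp. 167-241.

[16] Pisier, G., (1989), The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press.

[17] Plan, Y., Vershynin, R. and Yudovina, E., (2017), High-dimensional estimation with geometric constraints, Information and Inference, 6, pp. 1-40.

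[18] Protasov, V.Yu., (1996), Algorithms for approximate calculation of the minimum of a convex function from its values, Mathematical Notes, 59, pp. 69-74.

[19] Rhee, C.-H. and Glynn, P.W., (2015), Unbiased estimation with square root convergence for SDE models, Operations Research, 63, pp. 1026-1043.

[20] Shamir, O., (2017), An optimal algorithm for bandit and zero-order convex optimization with two-point feedback, Journal of Machine Learning Research, 18.

[21] Zhang, H., Zhang, C., Qi, Z. and Lin, Z., (2026), Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, arXiv:2607.16558.
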